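# A sharp residual threshold for the inexact feasibility pump on convex sets of bounded curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact feasibility pump of Li and Liu solves its nonlinear subproblems approximately and corrects its cuts by the KKT residuals. We ask how large the residuals can be before they cost iterations. We study the pump with a Euclidean master problem and with the cuts of each iteration aggregated by their multipliers, which changes nothing when there is one constraint. In the space of the $n$ integer variables, the constraint set is assumed to be the $\rho$-neighborhood of a convex subset of the variable box.

Let $\sigma$ bound the stationarity residual in the integer variables, and let $\omega$ bound a weighted sum of the other residuals. Fix $\rho/\sqrt n>1/2$, $\sigma\sqrt n$ and $\omega\sqrt n$, and let $n$ grow. If $\sigma+\sqrt{2\omega/\rho}+1/(2\rho)<1/\sqrt n$, every run finds a feasible point for large $n$. The worst-case number of iterations is then $(1+o(1))\ln n/\ln(2\rho/\sqrt n)$, as it is with exact subproblems. If the inequality is strictly reversed, the worst case is at least exponential in $n$, even on balls where the exact pump needs one iteration.

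*Keywords:* Mixed integer nonlinear programming; Feasibility pump; Inexactness; Iteration complexity

## 1. Introduction

We consider the mixed integer nonlinear programming problem

$$
\text{(MINLP)}\quad\begin{cases}\min & F(x,y)\\ \text{s.t.}& G(x,y)\le 0,\\ & x\in X\cap\mathbb Z^n,\ y\in Y.\end{cases}
$$

Here $X$ is a bounded box with integer bounds, and $Y$ is a polytope of diameter $D$, with $D=0$ if there are no continuous variables. The functions $G_1,\dots,G_m$ are convex and continuously differentiable on the whole space. Only feasibility will concern us.

The feasibility pump (FP) was introduced for linear problems by Fischetti et al. [3]. Bonami et al. [1] adapted it to (MINLP) by alternating a nonlinear programming (NLP) projection with an outer approximation master problem. Following Li and Vicente [8], Li and Liu [7] allowed the projections to be inexact and corrected the cuts by the KKT residuals. Their theorem says that no integer assignment is repeated when the residuals are suitably bounded. This limits the number of iterations only by $|X\cap\mathbb Z^n|$. It also does not guarantee success, because the corrected cuts can remove feasible points. In [7, Table 2], inexactness raises one iteration count from 1 to 28, and two feasible problems are declared infeasible.

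More recently, Tamm and Kronqvist [12] showed that outer approximation may need arbitrarily accurate subproblems to separate an iterate, and Liu et al. [9] used inexact first-order projections in a pump for linear problems. Running time bounds for a randomized pump on separable subset-sum problems were proved by Dey et al. [2]. The closest lower bound is that of Hijazi et al. [4], who gave a ball without integer points on which outer approximation needs $2^n$ iterations. We know of no earlier result that determines how the iteration count of the pump depends on the residuals.

In this paper, we find the residual level at which the pump loses its speed. Let

$$K=\{x\in\mathbb R^n: G(x,y)\le0\text{ for some }y\in Y\}.$$

We assume that $K$ is the $\rho$-neighborhood of a convex subset of $X$. We use one aggregated cut per iteration and, as in the experiments of [7], the Euclidean norm in the master problem. The radius and the two residual tolerances, defined in Sect. 2, are written as

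$$\rho=\frac{\sqrt n}{2\kappa},\qquad \sigma=\frac{s}{\sqrt n},\qquad \omega=\frac{t}{\sqrt n},\tag{1}$$

where $0<\kappa<1$ and $s,t\ge0$ are fixed and $n>s^2$. Put

$$\zeta=s+2\sqrt{\kappa t},\qquad \Lambda=\kappa+\zeta=\sqrt n\Big(\sigma+\sqrt{2\omega/\rho}+\frac1{2\rho}\Big).$$

For the worst-case number $N(n)$ of iterations, we prove that

$$
\begin{aligned}
N(n)&=(1+o(1))\,\frac{\ln n}{\ln(1/\kappa)} &&\text{if }\Lambda<1,\\
N(n)&\ge 2^{\alpha n-1},\quad \alpha=\frac{\Lambda^2-1}{\Lambda^2-\kappa^2}, &&\text{if }\Lambda>1,\\
N(n)&=\infty &&\text{if } s>1.
\end{aligned}
$$

The first statement appears to be new even for exact projections, where $s=t=0$. It does not involve the size of $X$ or the number of constraints.

The paper is organized as follows. Sect. 2 states the algorithm and proves the logarithmic upper bound. Sect. 3 shows that the exact pump attains this bound. Sect. 4 treats residuals above the threshold, and Sect. 5 gives concluding remarks.

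## 2. Inexact feasibility pump when the residuals are below the threshold

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its closed unit ball, and $e_k$ for the coordinate vectors. Given $z^i\in X\cap\mathbb Z^n$, the subproblem is

$$(\text{NLP})^i\qquad \min\{\|x-z^i\|: G(x,y)\le0,\ x\in X,\ y\in Y\}.$$

The solver returns a feasible point $(p^i,y^i)$ and multipliers $\mu^i\ge0$. If $p^i\ne z^i$, put $d_i=\|z^i-p^i\|$ and $a^i=(z^i-p^i)/d_i$. The residuals of [7] are

$$u^i=\sum_j\mu^i_j\nabla_xG_j-a^i,\qquad v^i=\sum_j\mu^i_j\nabla_yG_j,\qquad w^i_j=\mu^i_jG_j,$$

with all functions evaluated at $(p^i,y^i)$. The corrected cuts of [7] are

$$\Big(\nabla_xG_j-\frac{u^i}{\|\mu^i\|_1}\Big)\cdot(x-p^i)+\Big(\nabla_yG_j-\frac{v^i}{\|\mu^i\|_1}\Big)\cdot(y-y^i)+G_j\le b^i_j,\tag{2}$$

where $b^i_j=w^i_j/\mu^i_j$ if $\mu^i_j>0$, and $b^i_j=0$ otherwise. When these cuts are added with weights $\mu^i_j$, all residuals cancel and we obtain

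$$a^i\cdot(x-p^i)\le0.\tag{3}$$

This is the projection cut of [1], taken at an inexact projection. It always removes $z^i$, so cycling is impossible. It need not be valid for $K$.

For $m=1$, the cuts (2) and (3) are equivalent. For $m>1$ we keep only (3), because the separate cuts can fail with arbitrarily small residuals. For example, take $G_1=x^2-9/4$, $G_2=-x-2$, $z^0=3$, $p^0=3/2$ and $\mu^0=((1+\varepsilon)/3,\varepsilon)$ with $\varepsilon>0$. Then $u^0=0$ and $\|w^0\|_1=7\varepsilon/2$, but (2) forces $x=3/2$.

The master problem is therefore

$$(\text{M})^{i+1}\qquad\min\{\|x-p^i\|: a^l\cdot(x-p^l)\le0\ \ (l=0,\dots,i),\ x\in X\cap\mathbb Z^n\}.$$

**Assumption 2.1.** $K=C+\rho B$ for a nonempty compact convex set $C\subseteq X$.

**Assumption 2.2.** Whenever $p^i\neq z^i$, we have $\|u^i\|\le\sigma$ and $D\|v^i\|+\|w^i\|_1\le\omega$.

For $K\subseteq X$, Assumption 2.1 says that a ball of radius $\rho$ rolls freely inside $K$. Since $\rho>\sqrt n/2$, rounding any point of $C$ gives a feasible assignment, in the spirit of the granularity of Neumann et al. [10]. The pump, however, is given neither $C$ nor $\rho$.

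**Algorithm 2.1** *(Inexact FP with aggregated cuts).*

**Initialization.** Choose $z^0\in X\cap\mathbb Z^n$ and set $i=0$.

**Repeat**

1. Solve $(\text{NLP})^i$ inexactly. If $p^i=z^i$, stop with the feasible point $(z^i,y^i)$.
2. Add the cut (3).
3. If $(\text{M})^{i+1}$ is infeasible, stop. Otherwise let $z^{i+1}$ be an optimal solution and increase $i$ by one.

We count the iterations that generate a cut. Let $N(n)$ be the supremum of this count over all problems, starting points, solver outputs and optimal master solutions that are consistent with (1) and Assumptions 2.1 and 2.2.

**Theorem 2.1.** *Fix $0<\kappa<1$ and $s,t\ge0$ with $\Lambda<1$. For all sufficiently large $n$, every run of Algorithm 2.1 under Assumptions 2.1 and 2.2 stops with a feasible point, and*

$$N(n)\le(1+o(1))\frac{\ln n}{\ln(1/\kappa)}.$$

**Proof.** Fix $\kappa'\in(\kappa,1)$, and choose $g\in(\Lambda,1)$ with $\kappa/g<\kappa'$. Put

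$$L=\ln n,\qquad\gamma=\frac g{\sqrt n},\qquad\omega'=\frac{\omega}{1-\sigma},\qquad\theta=\arcsin\sigma+\sqrt{2\omega'/\rho}.$$

Then $\theta\sqrt n\to\zeta$. Throughout, $n$ is large, and all asymptotic estimates depend only on $\kappa,s,t,\kappa',g$. We measure progress by

$$E_i=\operatorname{dist}(z^i,C)-\rho.$$

*Step 1: the direction of a cut.* Suppose that iteration $i$ generates a cut. For $x\in K$, choose $y\in Y$ with $G(x,y)\le0$. By convexity,

$$0\ge\sum_j\mu^i_jG_j(x,y)\ge\sum_jw^i_j+(a^i+u^i)\cdot(x-p^i)+v^i\cdot(y-y^i).$$

Hence the unit vector $\hat a$ in the direction of $a^i+u^i$ satisfies $\hat a\cdot(x-p^i)\le\omega'$ on $K$. Also $\|\hat a-a^i\|\le\arcsin\sigma$.

Let $c^i$ be the point of $C$ nearest to $p^i$. Taking $x=c^i+\rho\hat a$ gives $\hat a\cdot(p^i-c^i)\ge\rho-\omega'>0$. We can therefore write $p^i=c^i+\rho_i\nu^i$, where $\nu^i$ is an outer unit normal of $C$ at $c^i$. Since $\rho_i\le\rho$, we have $\hat a\cdot\nu^i\ge1-\omega'/\rho$. Thus

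$$\rho-\omega'\le\rho_i\le\rho,\qquad\|a^i-\nu^i\|\le\theta.\tag{4}$$

We have $z^i-c^i=\rho_i\nu^i+d_ia^i$ and $\operatorname{dist}(z^i,C)\ge\nu^i\cdot(z^i-c^i)$. Therefore

$$\rho_i+(1-\theta^2/2)d_i\le\rho+E_i\le\|z^i-c^i\|\le\rho_i+d_i,\tag{5}$$

and in particular

$$(1-\theta^2/2)d_i-\omega'\le E_i\le d_i.\tag{6}$$

Finally, let $l\le i$ and $x=c^i+r\nu^i$ with $r\ge0$. From $\nu^l\cdot(c^i-c^l)\le0$ and (4), we obtain

$$a^l\cdot(x-p^l)\le r-\rho_l-\frac r2\|\nu^i-\nu^l\|^2+\theta\|x-p^l\|.\tag{7}$$

*Step 2: progress far from $K$.* We claim that for every iteration $i\le L^2$ that generates a cut, $(\text{M})^{i+1}$ is feasible and

$$\|p^i-p^l\|\le2(i-l)\sqrt n\quad(l\le i),\tag{8}$$

$$E_{i+1}\le(\kappa+o(1))\min\{d_i,\sqrt n/4\}+O(L^3).\tag{9}$$

Inequality (8) is trivial for $i=0$. Assuming it for $i$, we prove the other assertions for $i$ and then (8) for $i+1$.

Let $\tau=L^3$ and $x=p^i-\tau\nu^i$. This point lies between $c^i$ and $p^i$, so it belongs to $X$. By (4), (7) and (8),

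$$a^l\cdot(x-p^l)\le-\tau+O(L^2)\le-\tau/2\qquad(l\le i).$$

We use randomized rounding [11]. Round the coordinates of $x$ independently to adjacent integers, preserving their means, and call the result $\xi$. Then $\xi\in X\cap\mathbb Z^n$.

Hoeffding's inequality [5] states that a sum of independent variables with ranges of lengths $r_k$ exceeds its mean by $\delta>0$ with probability at most $\exp(-2\delta^2/\sum r_k^2)$. Since $\|a^l\|=1$, the probability that $\xi$ violates some cut is at most

$$(L^2+1)e^{-\tau^2/2}<\frac1{n+1}.$$

Moreover, $\operatorname{Var}\xi_k\le\min\{1/4,|x_k-z^i_k|\}$ and $\|x-z^i\|\le d_i+\tau$. Hence

$$\mathbb E\|\xi-p^i\|^2\le V:=\tau^2+\min\{n/4,(d_i+\tau)\sqrt n\}\le n-1.$$

By Markov's inequality, $\|\xi-p^i\|^2\le V+1$ with probability at least $1/n$. Some outcome therefore satisfies this bound and all cuts. So the master problem is feasible, and $r=\|z^{i+1}-p^i\|$ satisfies $r^2\le V+1\le n$.

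The newest cut and (4) give $\nu^i\cdot(z^{i+1}-p^i)\le\theta r$. Consequently,

$$\rho+E_{i+1}\le\|z^{i+1}-c^i\|\le\sqrt{\rho_i^2+2\rho_i\theta r+r^2}\le\rho+\theta r+\frac{r^2}{2\rho_i}.$$

This proves (9), because $\theta r=O(1)$ and $\sqrt n/(2\rho_i)=\kappa+o(1)$. If iteration $i+1$ generates a cut, then (6) and (9) give $d_{i+1}\le\sqrt n$. Thus $\|p^{i+1}-p^i\|\le2\sqrt n$, which completes the induction.

*Step 3: the master step near $K$.* Suppose that $i\le L^2$ and $d_i\le L^4$. Write $z,p,c,a,\nu,d$ for the quantities of iteration $i$, and let $\Delta=z-z^{i+1}$. We claim that

$$a\cdot\Delta\ge\max\{d,\gamma\|\Delta\|^2\}.\tag{10}$$

The bound $a\cdot\Delta\ge d$ is the newest cut. For the other bound, we construct an efficient step that no earlier cut blocks.

Call $l<i$ *near* if $\|\nu^l-\nu\|\le n^{-1/5}$, and *far* otherwise. Let

$$U=\{k:|a_k|\ge\gamma\ \text{ and }\ a^l_ka_k\ge0\text{ for all near }l\}.$$

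The coordinates with $|a_k|<\gamma$ contribute at most $g^2$ to $\|a\|^2=1$. For a near $l$, those with $a^l_ka_k<0$ contribute at most $\|a-a^l\|^2\le(n^{-1/5}+2\theta)^2$. There are at most $L^2$ near indices, so

$$\sum_{k\in U}a_k^2\ge\eta:=(1-g^2)/2.$$

For $k\in U$, (4) and $\gamma>\theta$ give

$$\operatorname{sign}(a_k)(z_k-c_k)\ge\rho_i(|a_k|-\theta)>0.\tag{11}$$

We now find an integer vector $\Gamma$, supported on $U$ and with $\Gamma_ka_k\ge0$ for all $k$, such that

$$z-\Gamma\in X,\qquad a\cdot\Gamma\ge\max\{d,\gamma\|\Gamma\|^2\},\qquad\gamma(\|\Gamma\|^2-1)\le d.\tag{12}$$

First suppose that $\sum_{k\in U}|a_k|\ge d$. Take an inclusion-minimal $T\subseteq U$ with $\sum_{k\in T}|a_k|\ge d$, and let $\Gamma=\sum_{k\in T}\operatorname{sign}(a_k)e_k$. The two inequalities in (12) follow from $|a_k|\ge\gamma$ and minimality. By (11), each changed coordinate moves one unit in the direction of $c_k$. Since $c\in X$ and the bounds of $X$ are integers, $z-\Gamma\in X$.

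Otherwise $\eta\le\sum_{k\in U}|a_k|<d$, and some $k\in U$ has $|a_k|\ge\eta/d$. Let $\Gamma=\lceil d/|a_k|\rceil\operatorname{sign}(a_k)e_k$. Then $\|\Gamma\|=O(L^8)$, so $\gamma\|\Gamma\|^2<\eta<d\le a\cdot\Gamma$. By (11), $|z_k-c_k|=\Omega(\sqrt n/L^4)$, which exceeds $\|\Gamma\|$. Thus (12) holds again.

The point $\xi=z-\Gamma$ satisfies the newest cut by (12). It satisfies every near cut, because $z$ does and $a^l\cdot\Gamma\ge0$. For a far $l$, put $\beta=\|\nu^l-\nu\|$. By (12), $\|\xi-p\|=O(L^2n^{1/4})$. Using (7) at $x=p$, together with (8), we get

$$
\begin{aligned}
a^l\cdot(\xi-p^l)&=a^l\cdot(p-p^l)+(a^l-a)\cdot(\xi-p)+a\cdot(\xi-p)\\
&\le-\tfrac12\rho_i\beta^2+O(L^2)+(\beta+2\theta)\,O(L^2n^{1/4})<0.
\end{aligned}
$$

The last inequality holds because $\theta=o(\beta)$, $\rho_i\beta=\Omega(n^{3/10})$ and $\rho_i\beta^2=\Omega(n^{1/10})$.

So $\xi$ is feasible for $(\text{M})^{i+1}$, and the optimality of $z^{i+1}$ gives

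$$\|\Delta\|^2-2d\,a\cdot\Delta\le\|\Gamma\|^2-2d\,a\cdot\Gamma.$$

If $\|\Delta\|^2<\|\Gamma\|^2$, integrality and (12) give $\gamma\|\Delta\|^2\le d\le a\cdot\Delta$. Otherwise, since $1/(2d)\ge\gamma$,

$$a\cdot\Delta\ge a\cdot\Gamma+\frac{\|\Delta\|^2-\|\Gamma\|^2}{2d}\ge\gamma\|\Delta\|^2.$$

This proves (10).

*Step 4: counting the iterations.* In the situation of Step 3, write $z-c=Rb$ with $R>0$ and $\|b\|=1$. The vector $b$ lies on the short arc from $\nu$ to $a$, so $\|b-a\|\le\theta$. By (5), $\rho_i\le R\le\rho+E_i+d\theta^2/2$. Since

$$\rho+E_{i+1}\le\|Rb-\Delta\|\le R-b\cdot\Delta+\frac{\|\Delta\|^2}{2R},$$

we obtain

$$E_{i+1}\le E_i+\frac{d\theta^2}{2}-a\cdot\Delta+\theta\|\Delta\|+\frac{\|\Delta\|^2}{2\rho_i}.$$

Put $h_i=\sqrt nE_i$ and $A=\sqrt n\,a\cdot\Delta$. By (6) and (10), $A\ge\sqrt n\,d\ge h_i$ and $A\ge g\|\Delta\|^2\ge g$. Therefore

$$h_{i+1}\le h_i-A\Big(1-\frac\kappa g-\frac{\zeta}{\sqrt{gA}}-o(1)\Big).$$

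The bracket is at least $1-\Lambda/g-o(1)$. It is at least $1-\kappa'$ when $A\ge H$, for a suitable constant $H>0$. Hence

$$h_{i+1}\le h_i-\frac{g-\Lambda}{2},\qquad\text{and}\qquad h_{i+1}\le\kappa'h_i\ \text{ if }h_i\ge H.\tag{13}$$

If instead $d_i>L^4$, then (6) and (9) give $E_i=(1+o(1))d_i$ and $E_{i+1}\le(\kappa+o(1))E_i$. So (13) holds in every iteration $i\le L^2$ that generates a cut.

By (9), $h_1\le n$. Thus $h_i$ falls below $H$ within $\ln n/\ln(1/\kappa')+O(1)$ iterations, and it keeps decreasing by a fixed amount. By (6), a cut can be generated only while $h_i\ge-\sqrt n\,\omega'=-t-o(1)$. So only $O(1)$ further cuts are possible.

The total is less than $L^2$. By Step 2, all master problems of the run are feasible, so the run ends with a feasible point. Since $\kappa'\in(\kappa,1)$ was arbitrary, the bound follows. □

Note that the proof does not single out a feasible point that survives all the cuts. When $K$ is long, a tilted cut can remove points deep inside it. The argument uses only that the pump stops before it has traveled far enough for this to matter.

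## 3. A worst-case example for the exact pump

The next result shows that, below the threshold, solving the subproblems exactly does not improve the leading term.

**Theorem 3.1.** *Fix $0<\kappa<1$. There are problems satisfying Assumption 2.1, with $K$ a ball, on which Algorithm 2.1 with zero residuals takes at least $(1-o(1))\ln n/\ln(1/\kappa)$ iterations. Hence the bound of Theorem 2.1 is asymptotically attained whenever $\Lambda<1$.*

**Proof.** Define $\lambda>0$ by $n\lambda^2=\rho^2+n/\ln n$. Then $\lambda\to1/(2\kappa)>1/2$. Take

$$c=-\lambda(1,\dots,1),\qquad G(x)=\|x-c\|^2-\rho^2,\qquad X=[-\lceil\lambda\rceil,0]^n,\qquad z^0=0.$$

Put $\varphi_i=G(z^i)$ and $R_i=\|z^i-c\|$, so that $\varphi_0=n/\ln n$.

Suppose that $\varphi_i>0$ and that $-z^i$ is the indicator vector of a set $T_i$ containing all earlier sets $T_l$. Then

$$|T_i|=\frac{\varphi_0-\varphi_i}{2\lambda-1}=o(n),\qquad R_i=(1+o(1))\rho,\qquad d_i=\frac{\varphi_i}{R_i+\rho}.$$

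The entries of $a^i$ outside $T_i$ equal $\bar a=\lambda/R_i$. Those in $T_i$ have the smaller absolute value $|\lambda-1|/R_i$. For large $n$ we have $2d_i\bar a<1$, and $q=\lceil d_i/\bar a\rceil=o(n)$.

If $z^i-\Delta$ is feasible for the master problem, then $d_i\le a^i\cdot\Delta\le\bar a\|\Delta\|^2$. So $\|\Delta\|^2\ge q$, and

$$\|z^i-\Delta-p^i\|^2-d_i^2=\|\Delta\|^2-2d_i\,a^i\cdot\Delta\ge q(1-2d_i\bar a).$$

Equality holds exactly when $\Delta$ is the indicator vector of $q$ coordinates outside $T_i$. Such steps exist, stay in $X$ and satisfy the newest cut. They satisfy the earlier cuts because all earlier normals are positive outside $T_i$. Thus $z^{i+1}$ has the same form as $z^i$, and

$$\varphi_{i+1}=\varphi_i-(2\lambda-1)q\ge(\kappa-o(1))\varphi_i-2\lambda.$$

For fixed $\kappa''\in(0,\kappa)$ and large $n$, induction gives

$$\varphi_i\ge(\kappa'')^i\frac n{\ln n}-\frac{2\lambda}{1-\kappa''}$$

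as long as the run continues. The right-hand side is positive up to $i=(1-o(1))\ln n/\ln(1/\kappa'')$. Letting $\kappa''$ tend to $\kappa$ completes the proof. □

## 4. Inexact feasibility pump when the residuals are above the threshold

We use the following observation. Let $z\in\mathbb Z^n$ and $p=z-da$, where $\|a\|=1$ and $0<d<1/3$. If $|a_k|$ is strictly larger than every other $|a_l|$, then the unique point of $\mathbb Z^n\setminus\{z\}$ nearest to $p$ is

$$z-\operatorname{sign}(a_k)e_k.\tag{14}$$

Indeed, $\|\Delta\|^2-2d\,a\cdot\Delta>1$ for every integer vector with $\|\Delta\|^2\ge2$. Among the vectors $\pm e_l$, this expression has the minimum $1-2d|a_k|$, attained only at $\operatorname{sign}(a_k)e_k$.

Thus the residuals can steer the pump as soon as they can change the largest entry of the cut normal. We apply this to a feasible ball that has the example of Hijazi et al. [4] as a section.

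**Theorem 4.1.** *Let $0<\kappa<1$, $s,t\ge0$, $n>s^2$ and $\Lambda>1$. Put $\alpha=(\Lambda^2-1)/(\Lambda^2-\kappa^2)$. For every integer $M$ with $1\le M<\alpha n$, there are a problem and a starting point with the following properties.*

*(a) The set $K$ is a ball satisfying Assumption 2.1. It is described by $2M+1$ convex quadratic constraints, or by one if $t=0$.*

*(b) With exact projections, Algorithm 2.1 takes one iteration.*

*(c) Some run satisfying Assumption 2.2 takes at least $2^M$ iterations.*

*In particular, $N(n)\ge2^{\alpha n-1}$.*

**Proof.** Define $\lambda_0>0$ by $M/4+(n-M)\lambda_0^2=\rho^2$, and put $\chi=\sqrt n\,\lambda_0/\rho$. Then

$$\chi^2=\frac{n-M\kappa^2}{n-M}.$$

Since $M<\alpha n$, we have $1<\chi<\Lambda$. Also $\lambda_0=\chi/(2\kappa)>1/2$.

Let $\lambda=\lambda_0+\delta$, where $\delta>0$ will be small. Let $c$ have its first $M$ entries equal to $1/2$ and the others equal to $-\lambda$. Take

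$$X=[0,1]^M\times[-\lceil\lambda\rceil,0]^{n-M},\qquad G_0(x)=\frac{\|x-c\|^2-\rho^2}{2\rho}.$$

If $t>0$, add for $k\le M$ and $\epsilon=\pm1$ the constraints

$$G_{k,\epsilon}(x)=G_0(x)-\frac1{2\rho}\Big(x_k-\frac{1+\epsilon}2-\epsilon\sqrt{2\rho\omega}\Big)^2\le0.$$

They are convex and are implied by $G_0\le0$. If $t=0$, let $G_{k,\epsilon}$ simply denote $G_0$. This proves (a).

All points of $Q=\{0,1\}^M\times\{0\}^{n-M}$ lie outside $K$, and they lie on its boundary when $\delta=0$. List them in a Gray code order, so that consecutive points differ in one coordinate, and start at the first.

For an exact projection and small $\delta$, the entries of $a^0$ of largest absolute value are those with $k>M$. By the computation that gave (14), the master problem returns $z^0-e_k$ for one such $k$. This lowers the squared distance to $c$ by $2\lambda-1>2\lambda_0-1>0$, so the new point is feasible for small $\delta$. This proves (b).

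For (c), let $z\in Q$, and suppose that its successor differs from it in coordinate $k$. Put $\epsilon=2z_k-1$ and $\Phi(x)=G_{k,\epsilon}(x)+\epsilon\sigma x_k$. At $\delta=0$,

$$q:=\nabla\Phi(z)=\frac{z-c}{\rho}+\frac{\epsilon\zeta}{\sqrt n}e_k,\qquad G_{k,\epsilon}(z)=-\omega.$$

The vector $q$ has the sign pattern of $z-c$, and $\|q\|>1$ because $\zeta>0$. Its $k$th entry has absolute value $\Lambda/\sqrt n$. All its other entries have the smaller absolute values $\kappa/\sqrt n$ or $\chi/\sqrt n$.

Since $\Phi$ is a convex quadratic, the equation $p=z-r\nabla\Phi(p)$ has a unique solution $p(r)$ for $r\ge0$, which depends smoothly on $r$ and $\delta$. At $r=\delta=0$, the function $G_0(p(r))$ vanishes and has derivative $-q\cdot(z-c)/\rho<0$ in $r$. For $\delta>0$ it is positive at $r=0$. Hence, for small $\delta>0$, there is $r>0$ with $G_0(p(r))=0$, and we can choose it so that $r\to0$ as $\delta\to0$.

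Let the solver return this point $p$, with multiplier $1/\|\nabla\Phi(p)\|$ on $G_{k,\epsilon}$ and zero on the other constraints. Then

$$a=\frac{\nabla\Phi(p)}{\|\nabla\Phi(p)\|},\qquad\|u\|=\frac{\sigma}{\|\nabla\Phi(p)\|},\qquad\|w\|_1=\frac{|G_{k,\epsilon}(p)|}{\|\nabla\Phi(p)\|}.$$

As $\delta\to0$, we have $d\to0$, $\nabla\Phi(p)\to q$ and $G_{k,\epsilon}(p)\to-\omega$. If $t=0$, then $w=0$ exactly. Since $\|q\|>1$, Assumption 2.2 holds for small $\delta$. The sign pattern of $a$ also gives $p\in X$.

For every other point $z'\in Q$ and small $\delta$,

$$a\cdot(z'-p)=d-\sum_{l:\,z'_l\ne z_l}|a_l|<0.$$

Thus the cut removes no point of $Q$ except $z$. Since $Q$ is finite, one $\delta$ works for all its points. At each iteration the successor of $z$ then satisfies all cuts, and by (14) it is the unique master solution. The run visits all $2^M$ points of $Q$. From the last one onward, we let the solver return exact projections. This proves (c).

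Finally, take $M=\lceil\alpha n\rceil-1$. If this is zero, the claimed bound on $N(n)$ is trivial. □

Note that for $t=0$ there is only one constraint, so these are iterations with the original cuts (2). For small $d$, the point (14) is also the unique nearest point in the 1-norm, so the example applies to both master problems used in [7]. Moreover, $w=0$ and the ratios of the multipliers along the Gray code tend to one as $\delta\to0$. These iterations therefore satisfy the residual condition [7, Assumption 2.1] when $\sigma<1/2$.

A larger stationarity residual rules out any bound in terms of the dimension.

**Theorem 4.2.** *Let $0<\kappa<1$, $s>1$, $t\ge0$ and $n>s^2$. Then $N(n)=\infty$, even for problems with one constraint and runs with $w^i=0$.*

**Proof.** Let $W$ be a positive integer, let $\delta>0$ be small, and put $b=(0,1,\dots,1)/\sqrt{n-1}$. Take

$$C=\{re_1-(\rho+\delta)b:0\le r\le W\},\qquad G(x)=\frac{\operatorname{dist}(x,C)^2-\rho^2}{2\rho}.$$

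The function $G$ is convex and continuously differentiable. Let $X$ be an integer box containing $K$ and the points $ie_1$, $0\le i\le W$. Put

$$a=-\sigma e_1+\sqrt{1-\sigma^2}\,b,\qquad d=\frac{\delta}{\sqrt{1-\sigma^2}}.$$

At $z^i=ie_1$ with $i<W$, let the solver return $p^i=z^i-da$ and $\mu^i=\sqrt{1-\sigma^2}$. Then $G(p^i)=0$ and $\nabla G(p^i)=b$. Hence $w^i=0$ and $u^i=\sigma e_1$, so Assumption 2.2 holds.

Since $n\sigma^2>1$, the first entry of $a$ is strictly the largest in absolute value. The point (14) is therefore $(i+1)e_1$. For small $\delta$ it satisfies all cuts, because

$$a\cdot((i+1)e_1-p^l)=d-(i+1-l)\sigma<0\qquad(l\le i).$$

The run from $z^0=0$ thus takes at least $W$ iterations, and $W$ is arbitrary. □

## 5. Conclusions and final remarks

We have located the accuracy that the inexact FP needs under Assumption 2.1 and the scaling (1), with aggregated cuts and a Euclidean master problem. The threshold is

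$$\sigma+\sqrt{2\omega/\rho}+\frac1{2\rho}=\frac1{\sqrt n}.$$

The right-hand side is the decrease that the best coordinate step guarantees along any unit normal. It is known in direct search as the cosine measure of the coordinate directions [6]. The left-hand side is what such a step can lose through the residuals and the curvature. Below the threshold, in large dimension, the pump always succeeds and inexactness leaves the leading term of its worst-case iteration count unchanged. Above it, the count can be exponential although no assignment is ever repeated.

Theorem 2.1 is asymptotic, and we have not tried to optimize the dimension from which it holds. The boundary case $\Lambda=1$ remains open, as does the finiteness of $N(n)$ when $\Lambda>1$ and $s\le1$. Our upper bound also does not cover the 1-norm master problem, or sets with corners other than those created by the box $X$.
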